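# Lower bounds for low-order refined preconditioning with $hp$-refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that one hanging vertex, or one change of degree, destroys the equivalence between a high-order stiffness matrix and all low-order matrices on its Gauss–Lobatto nodes. We consider conforming elements on 1-irregular meshes of squares with comparable neighboring degrees, and let $p$ be the largest degree of a nonmatching interface. Every preconditioner assembled from positive semidefinite pieces with at most $m\le p/(2\log p)$ unknowns each gives a condition number of order at least $p/m$. This is sharp up to a factor $\log^2p$, and the best M-matrix gives exactly order $p$. Any uniformly equivalent matrix has at least order $p$ rows with at least order $p/\log p$ nonzeros. The maximal row length in the variational restriction of Pazner and Kolev is therefore optimal up to a logarithm. Where two elements of equal size and different degree meet, moving the nodes does not restore the equivalence.

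## 1. Introduction

Low-order refined preconditioning replaces a high-order stiffness matrix by the matrix of a low-order method on the same nodes [13]. For tensor-product elements of one degree on a conforming mesh, with Gauss–Lobatto nodes, the two matrices are spectrally equivalent uniformly in the degree [5, 14]. This FEM–SEM equivalence reduces the problem to a sparse matrix, even a graph Laplacian, which can be passed to algebraic multigrid.

With $hp$-refinement, the grids on the two sides of an interface no longer line up. Pazner and Kolev [15, §3.4] observed that no equivalent low-order discretization is then apparent. They introduced the variational restriction $\widetilde A_C=P^\top\widetilde AP$, which imposes the exact high-order continuity constraints on the elementwise low-order matrices, and proved that it is uniformly equivalent. These constraints are nonlocal. Along a nonmatching interface of degree $p$, rows of $\widetilde A_C$ have order $p$ entries, rather than the $\mathcal O(1)$ counted in [15, §4.1]. One would like to localize the constraints, for instance by truncating them, interpolating linearly, or remeshing the strip between the two grids.

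In this work, we show that all such attempts lose uniformity, and we determine the loss up to logarithms. We work on 1-irregular meshes of squares, with degrees at least two and comparable between neighbors. Let $p_*$ be the largest degree of a nonmatching interface. A matrix has *width* $m$ if it is a sum of positive semidefinite pieces, each involving at most $m$ unknowns. The number, location and coefficients of the pieces are unrestricted. In the Gauss–Lobatto basis, the best condition number $\kappa_m$ attainable with width $m$ satisfies
$$
\frac{p_*}{m}\lesssim\kappa_m\lesssim\frac{p_*\log^2p_*}{m}\quad\Big(2\le m\le\frac{p_*}{2\log p_*}\Big),\qquad \kappa_2\approx p_*
$$
(Theorems 1 and 4). Without any assumption on width, a uniformly equivalent matrix has $\gtrsim p_*$ rows of length $\gtrsim p_*/\log p_*$ (Theorem 2). If two elements of equal size and degrees $q<p$ share an edge, the lower bound $q^{1/2}m^{-9}$ holds for every placement of the nodes within the elements and edges (Theorem 3). Our test functions also show that the discontinuous Galerkin (DG) splitting of [15, Theorem 1] is not uniform in the degree when a coarse element has a fine neighbor of lower degree (Corollary 2).

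Past work on this question has been constructive, and we know of no earlier lower bound. Qin [17] extends variational restriction to the three-dimensional de Rham complex and retains its interface fill. Brix, Campos Pinto, Canuto and Dahmen [4] identify the non-nestedness of Gauss–Lobatto grids as an obstacle, and avoid it with auxiliary dyadic grids and transfer operators. Li and Zheng [12] obtain uniform vertex-patch Schwarz methods on 1-irregular quadrilateral meshes. The last two approaches do not precondition with a sparse matrix on the original unknowns, so our bounds do not apply to them. Width is the factor width of [3], and diagonally dominant approximation of finite element matrices is studied in [1]. Our main tool is a pair of inequalities of the kind proved by Halász, Kós and Erdélyi in Turán's theory of power sums [9, 11, 7]. What is new is their use against preconditioners.

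Section 2 fixes the discretization and collects known estimates. Section 3 proves the lower bounds. Section 4 constructs matrices that nearly attain them and treats a three-dimensional model problem. Section 5 lists what remains open.

## 2. Conforming discretization

Let $\Omega$ be a polygon formed by cells of a square grid, and let the mesh $\mathcal T$ be obtained by repeatedly splitting cells into four. Each element $K$ has a degree $p_K\ge2$. Whenever two elements share a segment, we assume that their sizes differ by a factor of at most $2$, and their degrees by a factor of at most $\rho$. Let $\mathcal P_p$ and $\mathcal Q_p$ denote the univariate and tensor-product polynomials of degree at most $p$, and set
$$
V_h=\{v: v|_K\in\mathcal Q_{p_K}\text{ for all }K\},\qquad V_C=V_h\cap H^1_0(\Omega).
$$

An *interface* is an element edge that is not contained in a longer one. Its degree $q_e$ is the least degree of an element with an edge in $e$. Thus $u|_e\in\mathcal P_{q_e}$ for $u\in V_C$. There are two kinds of *nonmatching* interface:

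- a *$p$-interface* separates two elements of equal size and different degrees;
- an *$h$-interface* separates a coarse element from two fine ones, whatever their degrees.

We assume that there is at least one, and write $p_*$ for the largest of their degrees $q_e$.

The hanging vertices are the midpoints of the $h$-interfaces. An endpoint of an $h$-interface is never hanging, since one of the fine elements would then border an element at least four times its size.

**Remark 1.** The constants in $\lesssim$, $\gtrsim$, $\approx$ and $\mathcal O(\cdot)$ depend only on $\rho$. Norms are $L^2$ norms, and logarithms are natural.

### 2.1. Nodes and width

A *node set* consists of the non-hanging vertices inside $\Omega$, of $q_e-1$ distinct points inside each interior interface, and of $(p_K-1)^2$ points inside each element that are unisolvent for $\mathcal Q_{p_K-2}$. Nodal values determine a function in $V_C$: first on the $h$-interfaces, then on the other interfaces, and then on the elements. Except in Section 3.4, we use Gauss–Lobatto points, as in [15].

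Let $\mathcal I$ be the interpolation operator onto $V_C$, and let $A_C$ be the stiffness matrix in the nodal basis. We identify any function $f$ with its vector of nodal values and write $S[f]=f^\top Sf$. In particular,
$$
A_C[f]=\|\nabla\mathcal If\|^2 .
$$

A matrix has *width* $m$ if $S=\sum_r s_rs_r^\top$, where each vector $s_r$ has at most $m$ nonzero entries. Symmetric positive definite M-matrices have width 2 [3]. Linear and bilinear finite element stiffness matrices on any conforming mesh with the nodes as vertices have width 3 and 4. The matrix $\widetilde A_C$ has width $\mathcal O(p_*)$ and $\mathcal O(p_*)$ nonzeros per row.

For symmetric positive definite $S$, we write $\kappa=\kappa(S^{-1}A_C)$ for the ratio of the extreme eigenvalues. In proofs of lower bounds we scale $S$ so that $A_C\le S\le\kappa A_C$.

### 2.2. Gauss–Lobatto estimates

Let $\xi_j=-\cos\theta_j$, $0\le j\le p$, be the Gauss–Lobatto points of $[-1,1]$, with weights $w_j$, gaps $\delta_j=\xi_{j+1}-\xi_j$ and Lagrange polynomials $\ell_j$. The quadrature is exact on $\mathcal P_{2p-1}$. We use the following standard facts [2, 5, 16, 19]:
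$$
\theta_{j+1}-\theta_j\approx p^{-1},\qquad w_j\approx p^{-1}(\sin\theta_j+p^{-1}),\qquad \delta_j\approx w_j\approx w_{j+1},\tag{1}
$$
and, for $g\in\mathcal P_p$,
$$
\|g\|^2\le\sum_jw_jg(\xi_j)^2\le3\|g\|^2,\qquad \|g'\|^2\approx\sum_j\frac{(g(\xi_{j+1})-g(\xi_j))^2}{\delta_j}.\tag{2}
$$
Consequently, if $u\in\mathcal Q_p$ has values $u_{ij}$ on the Gauss–Lobatto grid of a square $K$, then
$$
\|\nabla u\|_K^2\approx\sum_{i=0}^{p-1}\sum_{j=0}^p\frac{w_j}{\delta_i}\Big((u_{i+1,j}-u_{ij})^2+(u_{j,i+1}-u_{ji})^2\Big).\tag{3}
$$

**Lemma 1.** *For $\theta\in[0,\pi]$, we have $|\ell_j(-\cos\theta)|\lesssim(1+p|\theta-\theta_j|)^{-1}$.*

*Proof.* Since $|\ell_j|\le1$ [8], we may assume $|\theta-\theta_j|\ge1/p$. With $y=-\cos\theta$ and $L_p$ the Legendre polynomial,
$$
\ell_j(y)=\frac{(y^2-1)L_p'(y)}{p(p+1)L_p(\xi_j)(y-\xi_j)},\qquad w_j=\frac2{p(p+1)L_p(\xi_j)^2}.
$$
Moreover $|(1-y^2)L_p'(y)|\lesssim(p\sin\theta)^{1/2}$ by [19, Theorem 7.32.2]. Hence
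$$
|\ell_j(y)|\lesssim\frac{\big(\sin\theta\,(\sin\theta_j+p^{-1})\big)^{1/2}}{p\,|\theta-\theta_j|\,\sin\frac{\theta+\theta_j}2}.
$$
Each of $\sin\theta$, $\sin\theta_j$ and $p^{-1}$ is $\lesssim\sin\frac{\theta+\theta_j}2$, which gives the claim. ∎

## 3. Lower bounds

We test with functions that oscillate along an interface of degree $q$. Their energy is $\mathcal O(q)$ while the interface can represent them, and the energy of the interpolant jumps to at least order $q^2$ at the next frequency. A matrix of small width cannot reproduce such a jump.

### 3.1. Exponential sums

The next lemma is a discrete form of known inequalities [7, 9, 11]. We include the short proof.

**Lemma 2.** *Let $a_k=\sum_{j=1}^nc_jz_j^k$ with $|z_j|=1$. Then*
$$
|a_0|^2\le2\sum_{k\ge1}\exp(-k/n)|a_k|^2,\qquad |a_0|^2\lesssim\sum_{k=1}^{n^2}|a_k|^2 .
$$

*Proof.* Let $r=\exp(-1/(2n))$, and let $B(\zeta)=\sum_kb_k\zeta^k$ be the Blaschke product with zeros $rz_j$. Then $\sum|b_k|^2=1$, $|b_0|^2=\exp(-1)$, and
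$$
\sum_{k\ge0}b_kr^ka_k=\sum_jc_jB(rz_j)=0 .
$$
Isolating the term $k=0$ and applying Cauchy–Schwarz gives the first bound.

For the second, let $F(t)=1-\big|\frac1{n+1}\sum_{k=0}^n\exp(ikt)\big|^2$. On $[-\pi,\pi]$ we have $F\gtrsim\min\{1,n^2t^2\}$ and $0\le1-F\le\pi^2/(nt)^2$, so $\int|\log F|\lesssim1/n$. By the Fejér–Riesz theorem, $F(t)=|\psi(\exp(it))|^2$ for a polynomial $\psi$ of degree $n$ with no zeros in the open unit disc. Thus $\psi(1)=0$, $|\psi|\le1$ on the circle, and $\log|\psi(0)|^2=\frac1{2\pi}\int\log F\ge-C/n$.

Now take $B(\zeta)=\prod_j\psi(\zeta/z_j)$. It has degree $n^2$, and its coefficients satisfy $\sum|b_k|^2\le1$, $|b_0|\gtrsim1$ and $\sum b_ka_k=0$. We conclude as before. ∎

**Lemma 3.** *Let $S$ have width $m$. Let $(f_k)_{k\in\mathbb Z}$ be functions whose values at each node have the form $\alpha\cos k\theta+\beta\sin k\theta$, with real $\alpha,\beta,\theta$ depending on the node. Then, for all integers $k$ and $s$,*
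$$
S[f_k]\le2\sum_{j\ge1}\exp\Big(-\frac j{2m}\Big)S[f_{k-j}],\tag{4}
$$
$$
S[f_k]\lesssim\sum_{j=1}^{4m^2}S[f_{k-sj}].\tag{5}
$$

*Proof.* For each $r$, the sequence $j\mapsto s_r^\top f_{k-sj}$ is an exponential sum with $2m$ terms. Apply Lemma 2 and sum over $r$. ∎

### 3.2. Boundary layer functions

Fix a nonmatching interface $e$, and put $q=q_e$. After a similarity transformation, $e=\{0\}\times[-1,1]$, and $K_0=[-2,0]\times[-1,1]$ is the coarse element or, for a $p$-interface, the element of lower degree. The one or two *right-hand elements* fill $[0,\tau]\times[-1,1]$, where $\tau=2$ or $1$, respectively. All these elements have degree at least $q$ and at most $\rho q$.

Let $\omega=[-2,\tau]\times[-1,1]$, and let $X$ be the set of nodes in the interior of $\omega$. A function in $V_C$ whose nodal values vanish outside $X$ is supported in $\omega$.

With $T_k$ the Chebyshev polynomials, define
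$$
\chi(x)=\begin{cases}(1+x/2)^q,&x\le0,\\(1-x/\tau)^q,&x\ge0,\end{cases}\qquad g_k=\tfrac12\big(T_{|k-1|}-T_{|k+1|}\big).
$$
Then $g_k(\cos\theta)=\sin\theta\sin k\theta$. Let $f_k(x,y)=\chi(x)g_k(y)$ on $\omega$, extended by zero. Lemma 3 applies to this sequence. Since $\|\chi\|^2\approx q^{-1}$, $\|\chi'\|^2\approx q$, $|g_k|\le1$ and $|g_k'|\le2|k|$, we have
$$
\|\nabla f_k\|^2\lesssim q\quad(|k|\le q),\qquad f_k\in V_C\quad(|k|<q).\tag{6}
$$

The polynomial $g_q$ has degree $q+1$ and leading coefficient $-2^{q-1}$. The monic Legendre polynomial of degree $n$ has norm $\approx2^{-n}$. Therefore
$$
\|g_q-g\|\gtrsim1\qquad\text{for all }g\in\mathcal P_q.\tag{7}
$$
On the other hand, for each right-hand element $K$ there is $\tilde g_K\in\mathcal P_{p_K}$, of degree at most $q+1$, with
$$
|g_q-\tilde g_K|\le2^{-q}\qquad\text{on }K\cap e.\tag{8}
$$
If $p_K>q$, take $\tilde g_K=g_q$. Otherwise $K\cap e$ has length one. We then cancel the leading term of $g_q$ with the monic Chebyshev polynomial of that interval, whose maximum modulus is $2\cdot4^{-q-1}$.

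**Lemma 4.** *There is $q_0=q_0(\rho)$ such that $A_C[f_q]\gtrsim q^2$ for $q\ge q_0$.*

*Proof.* For a right-hand element $K$, let $y_j$ be the ordinates of its grid, and let $x_K\approx q^{-2}$ be the first positive abscissa. By (2), (7) and (8), for large $q$,
$$
\sum_K\sum_{j=0}^{p_K}w_j\big(g_q(y_j)-g(y_j)\big)^2\gtrsim1\qquad\text{for all }g\in\mathcal P_q.\tag{9}
$$
Let $g$ be the trace of $\mathcal If_q$ on $e$. Keeping in (3) only the differences between $e$ and the adjacent interior nodes gives
$$
A_C[f_q]\gtrsim q^2\sum_K\sum_{j=1}^{p_K-1}w_j\big(\chi(x_K)g_q(y_j)-g(y_j)\big)^2 .
$$
Here $\chi(x_K)=1-\mathcal O(1/q)$. The omitted endpoint weights are $\mathcal O(q^{-2})$, and $|g|\lesssim\log q$ by Lemma 1. The square roots of this double sum and of the one in (9) thus differ by $\mathcal O(q^{-1}\log q)$. ∎

**Lemma 5.** *There are weights $0<d_{\mathbf x}\lesssim q$, $\mathbf x\in X$, with $\sum d_{\mathbf x}\lesssim q^2\log q$, such that*
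$$
A_C[v]\lesssim\sum_{\mathbf x\in X}d_{\mathbf x}v(\mathbf x)^2
$$
*for all vectors $v$ supported in $X$. In particular, $A_C[f_k]\lesssim q^2\log q$ for all $k\in\mathbb Z$.*

*Proof.* Take $d=w_i/w_j+w_j/w_i$ at the interior node $(i,j)$ of an element, and $d=q$ at interface nodes. The bounds on the weights follow from (1).

By (1) and (3), $\|\nabla v\|_K^2\lesssim\sum_{i,j}(w_i/w_j+w_j/w_i)v_{ij}^2$. The grid points on $\partial K$ contribute $\lesssim q^2\|v\|_{\partial K}^2$. By (2), $q^2\|v\|_e^2\lesssim q\sum_{\mathbf x\in e}v(\mathbf x)^2$.

The only other interface on which $v$ can be nonzero is the edge $e'$ between two fine elements. There the same estimate holds with the additional term $v(0,0)^2$. By Lemma 1 and Cauchy–Schwarz, this term is $\lesssim\sum_{\mathbf x\in e}v(\mathbf x)^2$. ∎

### 3.3. Gauss–Lobatto nodes

**Lemma 6.** *If $S$ has width $m\le q/(2\log q)$ and $S\le\Lambda A_C$, then $S[f_q]\lesssim\Lambda mq$.*

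*Proof.* Apply (4) with $k=q$. Use (6) for $j<2q$ and Lemma 5 for $j\ge2q$. This gives
$$
S[f_q]\lesssim\Lambda m\big(q+\exp(-q/m)\,q^2\log q\big),
$$
and $\exp(-q/m)\le q^{-2}$. ∎

**Theorem 1.** *In the Gauss–Lobatto basis, every positive definite matrix $S$ of width $m\le p_*/(2\log p_*)$ satisfies*
$$
\kappa(S^{-1}A_C)\gtrsim p_*/m .
$$

*Proof.* Choose $e$ with $q=p_*$. The claim is trivial if $q<q_0$. Otherwise Lemmas 4 and 6 give $q^2\lesssim A_C[f_q]\le S[f_q]\lesssim\kappa mq$. ∎

A sparse positive definite matrix need not have small width. Its rows, however, define another matrix that does.

**Theorem 2.** *There is $c=c(\rho)>0$ with the following property. Let $S$ be any symmetric positive definite matrix, and let $\kappa=\kappa(S^{-1}A_C)$ in the Gauss–Lobatto basis. Then at least $cp_*/\kappa$ rows of $S$ have more than*
$$
\frac{c\,p_*}{\kappa^2\log p_*}
$$
*nonzero entries.*

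*Proof.* Choose $e$ with $q=p_*$, and let $m=\lfloor cq/(\kappa^2\log q)\rfloor$. If $m=0$, every row qualifies. For small $c$ we may therefore assume $q\ge q_0$ and $1\le m\le q/(2\log q)$.

For $v$ supported in $X$ and any $f$, Lemma 5 gives
$$
(v^\top Sf)^2\le S[v]\,S[f]\lesssim\kappa S[f]\sum_X d_{\mathbf x}v(\mathbf x)^2 .
$$
Taking $v(\mathbf x)=(Sf)_{\mathbf x}/d_{\mathbf x}$, we obtain
$$
\sum_{X}\frac{(Sf)_{\mathbf x}^2}{d_{\mathbf x}}\lesssim\kappa S[f]\le\kappa^2A_C[f].\tag{10}
$$
Let $R\subseteq X$ index the rows with more than $m$ nonzeros. The part of the left side of (10) indexed by $X\setminus R$ is a form $S'[f]$ of width $m$. Lemma 6 yields $S'[f_q]\lesssim\kappa^2mq$.

Now split $S[f_q]=\sum_Xf_q(\mathbf x)(Sf_q)_{\mathbf x}$ into sums over $X\setminus R$ and $R$. Using $|f_q|\le1$, Cauchy–Schwarz, Lemma 5 and (10), we find
$$
S[f_q]\lesssim(q^2\log q)^{1/2}(\kappa^2mq)^{1/2}+(q|R|)^{1/2}(\kappa S[f_q])^{1/2}.
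$$
By Young's inequality and Lemma 4,
$$
q^2\lesssim S[f_q]\lesssim c^{1/2}q^2+\kappa q|R| ,
$$
with constants independent of $c$. For small $c$, this forces $|R|\gtrsim q/\kappa$. ∎

### 3.4. Arbitrary nodes

Lemma 4 uses the layer of nodes at distance $\approx q^{-2}$ from the interface. One could try to escape it by moving the nodes. We show that any such escape produces a function of large energy that a matrix of small width barely detects.

**Theorem 3.** *Suppose that the mesh has a $p$-interface of degree $q$. For every node set in the sense of Section 2.1, and every positive definite $S$ of width $m$,*
$$
\kappa(S^{-1}A_C)\gtrsim q^{1/2}m^{-9}.
$$

*Proof.* We may assume $q\ge20m^2$. Let $K=[0,2]\times[-1,1]$ be the right-hand element, of degree $p$ with $q<p\le\rho q$.

*Step 1: a function vanishing at all nodes.* By (5) with $s=1$ and (6),
$$
\|\nabla\mathcal If_q\|^2\le S[f_q]\lesssim\kappa m^2p .
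$$
Set $z=f_q-\mathcal If_q$ and $\gamma=z(0,\cdot)$. Then $z$ vanishes at every node and on $\partial\omega$, and $z|_K\in\mathcal Q_p$. By (6) and (7),
$$
\|\nabla z\|^2\lesssim\kappa m^2p,\qquad\|\gamma\|\gtrsim1 .
$$

*Step 2: a function of large energy.* Write $x=1-\cos t$ with $t\in[0,\pi]$. Let $N\approx p/m^2$ be the largest even integer not exceeding $p/(10m^2)$, and define
$$
\phi(x)=\frac{\sin^4(Nt/2)}{N^2\sin^2(t/2)} .
$$
This is a polynomial in $x$ of degree less than $2N$, and it vanishes at $x=0$ and $x=2$. From $0\le\phi\lesssim(1+Nt)^{-2}$ we get
$$
\int_0^2\phi^2\,dx\lesssim N^{-2},\qquad\int_0^\pi\phi^2x\,dt\lesssim N^{-3}.\tag{11}
$$
Let $u=\phi(x)^2\gamma(y)$ on $K$. Here and below, functions on $K$ are extended by zero, so that $u\in V_C$. At $t=\pi/N$ we have $\phi\ge4/\pi^2$ and $x\approx N^{-2}$. Hence
$$
S[u]\ge\|\partial_xu\|^2\gtrsim N^2.\tag{12}
$$

*Step 3: an upper bound for $S[u]$.* Let $c\in\mathcal P_p$ vanish at $\pm1$, and put $v_k=\phi(x)\cos(kt)\,c(y)$. If $|k|\le p-2N$, then $v_k\in V_C$. The inverse inequality $\|\nabla v\|_K\lesssim p^2\|v\|_K$ and (11) then give $S[v_k]\lesssim\kappa p^4N^{-2}\|c\|^2$.

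If $p-2N<k\le p+2N$, apply (5) with $s=4N$. Because $10Nm^2\le p$, every index on its right side has modulus at most $p-2N$. Thus
$$
S[v_k]\lesssim\kappa m^2p^4N^{-2}\|c\|^2\qquad(0\le k\le p+2N).\tag{13}
$$
On $K$, expand
$$
\phi(x)\big(\gamma(y)-z(x,y)\big)=\sum_{k=0}^{p+2N}\cos(kt)\,c_k(y),
$$
where each $c_k\in\mathcal P_p$ vanishes at $\pm1$. Since $\|\gamma-z(x,\cdot)\|^2\le x\|\partial_xz\|_K^2$, Parseval's identity and (11) give
$$
\sum_k\|c_k\|^2\lesssim\kappa m^2pN^{-3}.
$$
As $z$ vanishes at the nodes, $u$ and $\phi^2(\gamma-z)=\sum_k\phi\cos(kt)c_k$ have the same nodal values. The triangle inequality for $S[\cdot]^{1/2}$, (13) and Cauchy–Schwarz now yield
$$
S[u]\lesssim\kappa m^2p^4N^{-2}\cdot p\sum_k\|c_k\|^2\lesssim\kappa^2m^4p^6N^{-5}.
$$
Comparison with (12) gives $\kappa^2\gtrsim N^7m^{-4}p^{-6}\approx pm^{-18}$. ∎

### 3.5. Discontinuous Galerkin methods

Let $A$ be the symmetric interior penalty matrix on $V_h$, in the elementwise Gauss–Lobatto basis. For a penalty parameter $\eta\ge\eta_0$, with $\eta_0\ge1$ sufficiently large, we have the standard equivalence [15, Lemma 1]
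$$
A[v]\approx\sum_K\|\nabla v\|_K^2+\eta\sum_F\frac{p_F^2}{h_F}\|[\![v]\!]\|_F^2 .
$$
Here $F$ runs over the mesh faces, $p_F$ is the larger adjacent degree, and $h_F$ is the smaller adjacent size. On conforming meshes of one degree, $A$ is equivalent to a graph Laplacian uniformly in the degree and in $\eta$ [16]. Both uniformities fail at a nonmatching interface whose element $K_0$ has the least degree.

**Corollary 1.** *Suppose that $K_0$ has degree $q=q_e$. Then every positive definite $S$ of width $m\le q/(2\log(\eta q))$ satisfies $\kappa(S^{-1}A)\gtrsim\eta q/m$.*

*Proof.* If $q<q_0$, the hypothesis bounds $\eta$ and the claim is trivial. Otherwise (9) bounds the jump of the elementwise interpolant of $f_q$ from below, so $A[f_q]\gtrsim\eta q^2$. We have $A[f_k]\lesssim q$ for $|k|<q$ by (6), and $A[f_k]\lesssim\eta q^2\log q$ for all $k$ by (1)–(3). Hence (4) gives
$$
\eta q^2\lesssim\kappa(S^{-1}A)\,m\big(q+\exp(-q/m)\,\eta q^2\log q\big)\lesssim\kappa(S^{-1}A)\,mq .\qquad∎
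$$

In the remaining case, $f_q$ obstructs the splitting used in [15]. Let $V_B\subset V_h$ consist of the functions that vanish at all element-interior nodes. Let $P_B$ and $P_C$ be the $A$-orthogonal projections onto $V_B$ and $V_C$.

**Corollary 2.** *Suppose that $e$ is an $h$-interface whose coarse element has degree greater than $q=q_e$, and that $\eta_0\le\eta\le2^q$. Then $\kappa(P_B+P_C)\gtrsim q$.*

*Proof.* Define $u\in V_h$ to be $f_q$ on $K_0$, $\chi\tilde g_K$ on each fine element $K$, and zero elsewhere. By (6), (8) and Markov's inequality, $A[u]\lesssim q+\eta q^24^{-q}\lesssim q$.

Let $u=u_b+u_c$ with $u_b\in V_B$ and $u_c\in V_C$. The trace of $u_b|_{K_0}$ on $e$ is $g_q-g$ for some $g\in\mathcal P_q$. Since $u_b$ vanishes at interior nodes, (3) bounds its values on $e$; the two corner values are bounded through their neighbors on $e$. With (2) and (7), this gives
$$
A[u_b]\gtrsim q^2\|g_q-g\|^2\gtrsim q^2 .
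$$
The additive Schwarz identity
$$
u^\top A(P_B+P_C)^{-1}u=\min_{u=u_b+u_c}\big(A[u_b]+A[u_c]\big)
$$
[15, Lemma 6] shows that $\lambda_{\min}(P_B+P_C)\lesssim1/q$. Finally, $\lambda_{\max}(P_B+P_C)\ge1$. ∎

**Remark 2.** The proof is unchanged if $V_C$ is replaced by $V_h\cap H^1(\Omega)$. A square of degree $q+1$ beside a once-refined square of degree $q$ satisfies the assumptions of [15]. Theorem 1 of that paper therefore fails as $q\to\infty$. The cause is the factor $p^{-4}$ in its Lemma 7: for the function above, the factor must be at least of order $p^{-3}$. The equivalence of $\widetilde A_C$ and $A_C$ [15, Proposition 1] is unaffected.

## 4. Sharpness

### 4.1. Estimates on an interface

For $g\in\mathcal P_q$, with the Gauss–Lobatto points of degree $q$, put
$$
\Delta_jg=g(\xi_{j+1})-g(\xi_j),\qquad D(g)=\sum_{j=0}^{q-1}(\Delta_jg)^2 .
$$
Let $\operatorname{osc}_jg$ be the oscillation of $g$ on the cell $[\xi_j,\xi_{j+1}]$.

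**Lemma 7.** *We have $\sum_j(\operatorname{osc}_jg)^2\lesssim D(g)$. If $g$ is the trace of a polynomial $u$ on an edge of a square $K$, then $D(g)\lesssim\|\nabla u\|_K^2$.*

*Proof.* Write $G(\theta)=g(-\cos\theta)=\sum_{k\le q}a_k\cos k\theta$, with norms on $(0,\pi)$. By (1),
$$
D(g)\le\sum_j(\operatorname{osc}_jg)^2\lesssim q^{-1}\|G'\|^2.\tag{14}
$$
We first show that
$$
\int_0^\pi r(-\cos\theta)^2\,d\theta\lesssim q^{-1}\sum_jr(\xi_j)^2\qquad(r\in\mathcal P_q).\tag{15}
$$
Lemma 1 gives this for $\ell_0$ and $\ell_q$, so we may assume $r(\pm1)=0$. The inequality
$$
\int_{-1}^1\frac{r^2\,dy}{(1-y^2)^\alpha}\le\sum_{0<j<q}\frac{w_jr(\xi_j)^2}{(1-\xi_j^2)^\alpha}
$$
holds for $\alpha=0$ by (2), and for $\alpha=1$ by exactness of the quadrature. Interpolation of weighted $L^2$ spaces [18] gives it for $\alpha=1/2$. Together with (1), this proves (15).

Let $\bar G$ be the piecewise linear interpolant of $G$ at the $\theta_j$, so that $\|\bar G'\|^2\approx qD(g)$. Let $\Pi$ be its cosine series truncated at degree $q$. By (15) and the trace inequality on each $[\theta_j,\theta_{j+1}]$,
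$$
\|G-\Pi\|^2\lesssim\frac1q\sum_j(\bar G-\Pi)(\theta_j)^2\lesssim\|\bar G-\Pi\|^2+\frac{\|(\bar G-\Pi)'\|^2}{q^2}\lesssim\frac{\|\bar G'\|^2}{q^2}.
$$
Hence $\|G'\|\le\|\Pi'\|+q\|G-\Pi\|\lesssim\|\bar G'\|$. With (14), this is the first claim.

For the second, (14) gives $D(g)\lesssim\sum ka_k^2$. Place the edge at $[-1,1]\subset\mathbb C$, and subtract from $u$ its mean. Extend $u$ to a compactly supported Lipschitz function $U$ with $\|\nabla U\|\lesssim\|\nabla u\|_K$. On the unit disc, $U(-(\zeta+\zeta^{-1})/2)$ has boundary values $G$, up to a constant. By conformal invariance its Dirichlet integral is $\|\nabla U\|^2$. This is at least the Dirichlet integral $\pi\sum ka_k^2$ of the harmonic extension. ∎

**Lemma 8.** *For $y\in[\xi_k,\xi_{k+1}]$ there are numbers $\beta_j$ with $|\beta_j|\lesssim(1+|j-k|)^{-1}$ such that*
$$
g(y)=g(\xi_k)+\sum_{j=0}^{q-1}\beta_j\Delta_jg\qquad\text{for all }g\in\mathcal P_q .
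$$

*Proof.* Let $H_j=\sum_{i>j}\ell_i$. Summation by parts gives the identity with $\beta_j=H_j(y)$ for $j\ge k$, and $\beta_j=H_j(y)-1$ for $j<k$.

By Rolle's theorem, $H_j'$ vanishes inside each of the $q-1$ cells other than the $j$th. These are all its zeros, and they are simple. Thus $H_j$ increases from 0 to 1 on the $j$th cell, and its derivative alternates in sign at successive nodes on either side. It follows that $0\le\beta_k\le1$. It also follows that $\beta_j$, if nonzero, has sign $(-1)^{j-k}$ for $j\ge k$, and sign $(-1)^{k-1-j}$ for $j<k$.

Set $\beta_{-1}=0$. For $j\ne k$ we then have $\beta_{j-1}\beta_j\le0$ and $\beta_{j-1}-\beta_j=\ell_j(y)$. So $|\beta_j|\le|\ell_j(y)|$, and Lemma 1 applies. ∎

### 4.2. Construction of the preconditioners

The terms of (3) join two interior nodes, two points of $\partial K$, or an interior node $\mathbf x$ and a point $y\in\partial K$. Let $E^\circ[u]$ be the sum of all terms of the first kind. We call a term of the third kind a *link*, and denote its weight $w_j/\delta_0$ by $c$.

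Identify the interface $e$ containing $y$ with $[-1,1]$. Define $k(y)$ by $y\in[\xi_{k(y)},\xi_{k(y)+1})$, using the points of degree $q_e$. Then, for each $k$,
$$
\sum_{\text{links on }e:\ k(y)=k}c\lesssim q_e.\tag{16}
$$
Indeed, $c$ is comparable to $q_e^2$ times the gap that follows $y$ in the grid of $K$. Both these gaps and the cell $[\xi_k,\xi_{k+1}]$ have length $\mathcal O(1/q_e)$.

The value of $u\in V_C$ at a hanging vertex is not an unknown. We therefore define $\hat u_e\in\mathcal P_{q_e}$ to have the same Gauss–Lobatto values as $u|_e$, with one exception. At a hanging endpoint $\nu$, it takes the value of $u$ at a nearest node of the $h$-interface with midpoint $\nu$. Each Gauss–Lobatto value of $\hat u_e$ is then a single unknown or zero.

**Lemma 9.** *For $u\in V_C$,*
$$
A_C[u]\approx E[u]:=E^\circ[u]+\sum_{\text{links}}c\,\big(u(\mathbf x)-\hat u_e(y)\big)^2+\sum_eD(\hat u_e).
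$$

*Proof.* Let $E_0$ be the same form with $u|_e$ in place of $\hat u_e$. By (1) and (2), the terms of (3) that join two points of $e$ sum to $\lesssim q_e^{-2}\|(u|_e)'\|^2\lesssim D(u|_e)$. Thus $A_C\lesssim E_0$. The converse follows from (3) and Lemma 7, since each interface is a full edge of some element.

Let $\varepsilon_\nu$ be the change made at a hanging vertex $\nu$. It alters one trace by $\varepsilon_\nu\ell$, where $\ell$ is an endpoint Lagrange polynomial. We have $D(\ell)=1$ and, by (2), $\sum c\,\ell(y)^2\lesssim q_e^2\|\ell\|^2\lesssim1$. Using Lemma 7,
$$
\big(E[u]^{1/2}-E_0[u]^{1/2}\big)^2\lesssim\sum_\nu\varepsilon_\nu^2\lesssim\sum_{h\text{-interfaces}}D(u|_e)\le\min\{E[u],E_0[u]\}.
$$
The last step holds because $h$-interfaces have no hanging endpoints. Hence $E\approx E_0$. ∎

**Theorem 4.** *In the Gauss–Lobatto basis, the following hold.*

*(a) There is a symmetric, diagonally dominant M-matrix $S$ with $\mathcal O(\dim V_C)$ nonzeros and $\kappa(S^{-1}A_C)\lesssim p_*$.*

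*(b) For every $m\ge2$ there is a matrix $S$ of width $m$ with $\kappa(S^{-1}A_C)\lesssim1+p_*\log^2p_*/m$.*

*Proof.* (a) Attach each link to a node of its interface, and strengthen the coupling along interfaces:
$$
S[u]=E^\circ[u]+\sum_{\text{links}}c\,\big(u(\mathbf x)-\hat u_e(\xi_{k(y)})\big)^2+p_*\sum_eD(\hat u_e).
$$
There are $\mathcal O(\dim V_C)$ terms. Each is a positive multiple of the square of an unknown or of a difference of two unknowns. Unless $e$ is nonmatching, we have $\xi_{k(y)}=y$. By (16) and Lemma 7,
$$
\sum_{\text{links}}c\,\big(\hat u_e(y)-\hat u_e(\xi_{k(y)})\big)^2\lesssim p_*\sum_eD(\hat u_e).
$$
Therefore $E\lesssim S\lesssim p_*E$.

(b) For $m\le3$, use (a). Otherwise let $M=\lfloor m/2\rfloor-1\approx m$. The only terms of $E$ with more than two unknowns are links on nonmatching interfaces. We shorten them by sampling, as in Maurey's empirical method [10].

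For such a link, take $\beta_j$ from Lemma 8 with $k=k(y)$, and put $b=\sum|\beta_j|\lesssim\log q_e$. If $b=0$, the term needs no change. Otherwise draw $j_1,\dots,j_M$ independently with probabilities $|\beta_j|/b$, and set
$$
Y=\hat u_e(\xi_k)+\frac bM\sum_{i=1}^M\operatorname{sign}(\beta_{j_i})\,\Delta_{j_i}\hat u_e .
$$
Then $\mathbb EY=\hat u_e(y)$ and $\operatorname{Var}Y\le\frac bM\sum_j|\beta_j|(\Delta_j\hat u_e)^2$.

Define $S$ by replacing each such term of $E$ with $c\,\mathbb E(u(\mathbf x)-Y)^2$. This expectation is a finite sum of squares, each involving at most $2M+2\le m$ unknowns. By Lemma 8 and (16),
$$
0\le S[u]-E[u]=\sum c\operatorname{Var}Y\lesssim\sum_{e\text{ nonmatching}}\frac{q_e\log q_e}M\sum_{j,k}\frac{(\Delta_j\hat u_e)^2}{1+|j-k|}\lesssim\frac{p_*\log^2p_*}m\,E[u].
$$
Lemma 9 completes the proof. ∎

The matrices in (b) have small width but need not have short rows.

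### 4.3. A three-dimensional model problem

In three dimensions, a constrained value in the variational restriction generally depends on order $p^2$ unknowns. For two cubes, width of order $p$ suffices, and this is again optimal up to a logarithm.

**Proposition 1.** *Let the mesh consist of two cubes with a common face and degrees $2\le q<p\le\rho q$, with Gauss–Lobatto nodes and Dirichlet conditions. Every positive definite $S$ of width $m\le q/(2\log q)$ has $\kappa(S^{-1}A_C)\gtrsim q/m$. Some $S$ of width $2p$ has $\kappa(S^{-1}A_C)\lesssim1$.*

*Proof.* Use coordinates $(x,y_1,y_2)$ and the functions $f_k(x,y_1)(1-y_2^2)$. Interpolation preserves the last factor. By Friedrichs' inequality, the energies of the interpolants are comparable to the two-dimensional ones. The proof of Theorem 1 therefore applies.

For the upper bound, take the seven-point analogue of (3) on each cube. Let $g\in\mathcal Q_q$ be the trace on the common face. Let $v\in\mathcal Q_p$ be the restriction to the adjacent grid plane of the cube of degree $p$. Only two groups of terms, both from that cube, can involve more than two unknowns.

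The terms within the face sum to $\approx p^{-2}\|\nabla g\|^2$. They are comparable to the corresponding terms of the other cube and can be dropped. The terms joining the face to the adjacent plane sum to $\approx p^2\|v-g\|^2$. If $\Pi$ is the $L^2$ projection onto degree $q$ in $y_1$, then
$$
\|v-g\|^2=\|v-\Pi v\|^2+\|\Pi v-g\|^2 .
$$
Apply (2) to the first term on the grid of degrees $(p,p)$, and to the second on the grid of degrees $(q,p)$. Each resulting square involves one grid line of $v$ and at most one of $g$, hence at most $2p$ unknowns. ∎

## 5. Conclusions

On the meshes of Section 2, the nonlocal coupling in variational restriction cannot be avoided in the Gauss–Lobatto basis. Matrices of bounded width lose a factor of order $p_*$, and a graph Laplacian attains this loss. Uniform equivalence requires both width and maximal row length $\gtrsim p_*/\log p_*$, while variational restriction achieves $\mathcal O(p_*)$. In two dimensions these long rows are compatible with linear total storage. What they exclude is a uniformly equivalent low-order discretization on the same unknowns.

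The logarithmic gaps between the lower and upper bounds remain open. For arbitrary nodes we have treated only $p$-interfaces, and we do not know whether the exponent $1/2$ in Theorem 3 is sharp. Our results do not restrict methods that use a non-nodal basis or auxiliary unknowns, such as the dyadic grids of [4] or the oversampled grids used on triangles in [6].
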